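# Posterior consistency in the Dirichlet mixture model for multivariate extremes: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite mixtures of Dirichlet densities are used to model the angular measure of multivariate extremes. The consistency theorem of Sabourin and Naveau states that, if the prior gives positive mass to every non-empty open set of parameters, then the posterior based on independent angular observations is weakly consistent at every density in the Kullback-Leibler closure of the model. A short, self-contained proof is given, for both the truncated and the untruncated parameter space. Once the normalizing constants are treated as free parameters, the log-density of a mixture is convex in its parameters. This shows that Kullback-Leibler neighborhoods are open, with no dominating function and no estimate near the boundary of the simplex. Schwartz's theorem is not assumed: the conclusion follows by multiplying the numerator and the denominator of Bayes' formula by one explicit factor.

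*Keywords:* multivariate extremes, Dirichlet mixtures, posterior consistency, Kullback-Leibler support, convexity

## 1. Introduction

The dependence between the largest values of a random vector is described by a probability measure on the unit simplex, called the angular measure. Its center of mass is prescribed, but it is otherwise arbitrary. Boldi and Davison (2007) proposed to model it by a finite Dirichlet mixture (DM). Sabourin and Naveau (2014) introduced coordinates in which the constraint on the center of mass always holds. Their main statistical result (their Proposition 2) is that, for a prior with full support, the posterior is weakly consistent on the Kullback-Leibler (KL) closure of the model. That result is the subject of this paper. Their sampling algorithm and its ergodicity are not discussed.

The original proof has two parts. The first shows that KL neighborhoods of the true density have positive prior mass. It bounds the Dirichlet densities above and below, uniformly on a ball of parameters, builds an envelope for the log-likelihood ratio, and applies dominated convergence. Envelope conditions also underlie the general criteria of Wu and Ghosal (2008) for kernel mixtures.

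The second part quotes the theorem of Schwartz (1965) and supplies the uniformly consistent tests that it requires; see Ghosh and Ramamoorthi (2003, section 4.4) for a proof of that theorem. Consistency proofs without tests are known. Walker (2004) uses martingales, and Ramamoorthi et al. (2015) bound fractional moments of the marginal likelihood by induction on the sample size.

We replace the first part by a convexity argument. Its ingredients are standard: the convexity of the logarithm of a sum of exponentials (Boyd and Vandenberghe, 2004, section 3.1.5), and one half of the usual proof that a finite convex function is continuous. We know of no earlier use of them to verify the KL condition for mixtures, and this is the main simplification.

For the second part we give a direct calculation, which is a condensed form of Schwartz's argument. The exponential bound behind the usual tests (Chernoff, 1952) is inserted into Bayes' formula itself. The denominator is then treated as in Ghosh and Ramamoorthi (2003, Lemma 4.4.1).

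Section 2 recalls the model. Section 3 states the theorem and the two lemmas from which it follows, and section 4 compares the argument with the original one. The proofs are in the appendices. Apart from basic analysis and integration theory, they use only the strong law of large numbers.

## 2. Background and notations

### 2.1. Dirichlet mixtures

For $d\ge2$, let $\mathbf S_d=\{\mathbf w\in[0,1]^d: w_1+\dots+w_d=1\}$, and let $\mathbf S_d^\circ$ be the subset where all coordinates are positive. Densities are taken with respect to $\mathrm dw_1\cdots\mathrm dw_{d-1}$, and $\langle g,h\rangle$ stands for $\int_{\mathbf S_d}gh$. A DM density with $k$ components is

$$
h(\mathbf w)=\sum_{m=1}^k p_m\,\frac{\Gamma(\nu_m)}{\prod_{i=1}^d\Gamma(\nu_m\mu_{i,m})}\prod_{i=1}^d w_i^{\nu_m\mu_{i,m}-1},\qquad \mathbf w\in\mathbf S_d^\circ . \tag{1}
$$

The weights $p_m$ are positive and sum to one, the concentrations $\nu_m$ are positive, and the mean vectors $\boldsymbol\mu_m=(\mu_{1,m},\dots,\mu_{d,m})$ belong to $\mathbf S_d^\circ$. The mixture is an angular density when

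$$
\sum_{m=1}^k p_m\boldsymbol\mu_m=(1/d,\dots,1/d). \tag{2}
$$

### 2.2. The re-parametrized model (Sabourin and Naveau, 2014)

The weights and the last mean vector are replaced by *eccentricities* $e_m$, so that the parameter is

$$
\theta=(\boldsymbol\mu_{1:k-1},\,e_{1:k-1},\,\nu_{1:k})\in(\mathbf S_d^\circ)^{k-1}\times(0,1)^{k-1}\times(0,\infty)^k .
$$

Start from $\boldsymbol\gamma_0=(1/d,\dots,1/d)$ and $\rho_0=1$. For $m=1,\dots,k-1$, provided that $\boldsymbol\mu_m\neq\boldsymbol\gamma_{m-1}$, let $T_m$ be the largest $t$ such that $\boldsymbol\gamma_{m-1}+t(\boldsymbol\gamma_{m-1}-\boldsymbol\mu_m)\in\mathbf S_d$, and put

$$
\boldsymbol\gamma_m=\boldsymbol\gamma_{m-1}+e_mT_m(\boldsymbol\gamma_{m-1}-\boldsymbol\mu_m),\qquad
\rho_m=\frac{\rho_{m-1}}{1+e_mT_m},\qquad p_m=\rho_{m-1}-\rho_m. \tag{3}
$$

Finish with $\boldsymbol\mu_k=\boldsymbol\gamma_{k-1}$ and $p_k=\rho_{k-1}$. Let $\Theta_k$ be the set of parameters for which the proviso holds at every step, and let $h_\theta$ be the resulting density (1). It satisfies (2). The only property of the construction that we need is the following one, checked in Appendix A:

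$$
\text{all the } p_m \text{ and } \mu_{i,m} \text{ are positive continuous functions of }\theta\in\Theta_k. \tag{4}
$$

The parameter space is the disjoint union $\Theta=\coprod_{k\ge1}\Theta_k$. A subset of $\Theta$ is open when its trace on each $\Theta_k$ is open for the Euclidean topology. The prior is defined on

$$
\Theta_B=\{\theta\in\Theta:\ k\le k_{\max},\ \ e_m\le e_{\max}\text{ and }\nu_{\min}\le\nu_m\le\nu_{\max}\text{ for all }m\},
$$

equipped with the relative topology and its Borel sets. Any of the bounds may be absent, so the case $\Theta_B=\Theta$ is included.

## 3. Model consistency

### 3.1. Statement

Let $\mathbf W_1,\mathbf W_2,\dots$ be independent observations with common density $h_0$ on $\mathbf S_d$. Expectations $\mathbb E$ and almost sure statements refer to their law. For a prior probability $\pi$ on $\Theta_B$, the posterior is

$$
\pi_n(A)=\frac{\int_A\prod_{j=1}^n h_\theta(\mathbf W_j)\,\mathrm d\pi(\theta)}{\int_{\Theta_B}\prod_{j=1}^n h_\theta(\mathbf W_j)\,\mathrm d\pi(\theta)} .
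$$

A *weak neighborhood* of $h_0$ is a set of densities that contains the intersection of finitely many sets $\{h:|\langle g,h-h_0\rangle|<\epsilon\}$, with $g$ continuous on $\mathbf S_d$ and $\epsilon>0$. The posterior is *weakly consistent* at $h_0$ if, outside a single null set, $\pi_n\{\theta:h_\theta\notin U\}\to0$ for every weak neighborhood $U$ of $h_0$. Outer measure is understood if this set of parameters is not Borel.

Write $KL(h_0,h)=\int h_0\log(h_0/h)$ and

$$
K_\epsilon=\{\theta\in\Theta_B: KL(h_0,h_\theta)<\epsilon\}.
$$

The density $h_0$ is in the *KL closure* of $\Theta_B$ if $K_\epsilon$ is non-empty for every $\epsilon>0$.

**Theorem 1** (Sabourin and Naveau, 2014, Proposition 2). *Suppose that $\pi(V)>0$ for every non-empty open subset $V$ of $\Theta_B$. Then the posterior is weakly consistent at every density $h_0$ in the KL closure of $\Theta_B$. This includes $h_0=h_{\theta_0}$ for every $\theta_0\in\Theta_B$.*

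### 3.2. The two steps

Each term of (1) is the exponential of an affine function of $(\log w_1,\dots,\log w_d)$. Let the coefficients of these affine functions vary freely, ignoring both (2) and the requirement that the total mass be one. The logarithm of the mixture is then convex in the coefficients. A convex function that is bounded above near a point cannot drop abruptly there, which leads to the first lemma.

**Lemma 1.** *For every density $h_0$ and every $\epsilon>0$, the set $K_\epsilon$ is open in $\Theta_B$.*

The complement of a weak neighborhood is covered by finitely many half-spaces, so it remains to show that the posterior mass of one half-space vanishes. Now Bayes' formula is unchanged if the likelihood is multiplied by a positive function of the data. We choose this function so that the numerator tends to zero and the denominator tends to infinity.

**Lemma 2.** *Let $g$ be a Borel function with $|g|\le1$ and $\langle g,h_0\rangle=0$. Let $0<t\le1$, and set*

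$$
A_{g,t}=\{\theta\in\Theta_B:\langle g,h_\theta\rangle\ge3t\}.
$$

*If $\pi(K_{t^2})>0$, then $\pi_n(A_{g,t})\to0$ almost surely.*

Both lemmas and Theorem 1 are proved in Appendix B.

## 4. Discussion

The original argument dominates the integrand of $KL(h_0,h_\theta)$, locally in $\theta$, by a function of the form

$$
h_0(\mathbf w)\Big(|\log h_0(\mathbf w)|+C_1+C_2\Big|\sum_i\log w_i\Big|\Big).
$$

Its integrability is deduced from that of $w^\alpha\log w$ on $(0,1)$ for $\alpha>-1$. This covers the case where $h_0$ is itself a Dirichlet mixture, but a general member of the KL closure calls for a further argument. The question does not arise in the proof of Lemma 1, where the only integrability needed is that of a Dirichlet density. In the second step, Lemma 2 replaces both the construction of tests and the theorem that turns tests into consistency.

The proof uses the parametrization only through (4), and it does not use the shape of $\Theta_B$. It therefore applies unchanged to the coordinates $(\boldsymbol\mu,\mathbf p,\boldsymbol\nu)$ of Boldi and Davison (2007). Like the original proof, it does not determine which angular densities belong to the KL closure.

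## Appendix A. Properties of the re-parametrization

Suppose that $\boldsymbol\gamma_{m-1}\in\mathbf S_d^\circ$ and $\boldsymbol\mu_m\ne\boldsymbol\gamma_{m-1}$. Put $r_i=\mu_{i,m}/\gamma_{i,m-1}-1$. Both vectors have coordinates summing to one, so $\max_i r_i>0$. The $i$th coordinate of $\boldsymbol\gamma_{m-1}+t(\boldsymbol\gamma_{m-1}-\boldsymbol\mu_m)$ is $\gamma_{i,m-1}(1-tr_i)$. Hence

$$
T_m=1/\max_i r_i,\qquad \gamma_{i,m}\ge(1-e_m)\,\gamma_{i,m-1}>0 .
$$

By induction on $m$, we get $\boldsymbol\gamma_m\in\mathbf S_d^\circ$, and $T_m$, $\gamma_{i,m}$, $\rho_m$, $p_m$ are positive and continuous in $\theta$. This proves (4).

The weights sum to $\rho_0=1$. Moreover, (3) gives $p_m\boldsymbol\mu_m=\rho_{m-1}\boldsymbol\gamma_{m-1}-\rho_m\boldsymbol\gamma_m$ for $m<k$, and (2) follows by summation.

## Appendix B. Proof of weak consistency

Almost surely, every $\mathbf W_j$ lies in $\mathbf S_d^\circ$ and satisfies $0<h_0(\mathbf W_j)<\infty$. For every Borel function $u\ge0$,

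$$
\mathbb E\,\frac{u(\mathbf W_1)}{h_0(\mathbf W_1)}=\int_{\{h_0>0\}}u\ \le\ \int_{\mathbf S_d} u . \tag{B.1}
$$

**Proof of Lemma 1.** Fix $k$. For $\xi=(b,a)$ in the open convex set $\Xi=\mathbb R^k\times(0,\infty)^{dk}$, define

$$
u_\xi(\mathbf w)=\sum_{m=1}^k\exp\Big(b_m+\sum_{i=1}^d(a_{i,m}-1)\log w_i\Big),\qquad
F(\xi)=\mathbb E\log\frac{u_\xi(\mathbf W_1)}{h_0(\mathbf W_1)} .
$$

Each term of $u_\xi$ is a multiple of a Dirichlet density, so $\int u_\xi<\infty$. By (B.1) and the inequality $\log^+x\le x$, the function $F$ is well defined, with values in $[-\infty,\infty)$. It is convex, because Hölder's inequality for finite sums gives $u_{\lambda\xi+(1-\lambda)\xi'}\le u_\xi^\lambda\,u_{\xi'}^{1-\lambda}$ for $0<\lambda<1$.

By (1) and (4), $h_\theta=u_{\xi(\theta)}$ for a continuous map $\theta\mapsto\xi(\theta)$ from $\Theta_k$ to $\Xi$. Since $KL(h_0,h_\theta)=-F(\xi(\theta))$, it suffices to show that $\{F>-\epsilon\}$ is open.

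Let $F(\xi)>-\epsilon$. Choose a closed cube $Q$ centered at the origin with $\xi+Q\subset\Xi$. By convexity, $F$ is bounded above on $\xi+Q$ by its largest value $C$ at a vertex, and $C$ is finite. For $v\in Q$ and $0<s\le1$, the point $\xi$ is the average of $\xi+sv$ and $\xi-v$ with weights proportional to $1$ and $s$. Therefore

$$
F(\xi+sv)\ \ge\ (1+s)F(\xi)-sC .
$$

For small $s$ the right-hand side exceeds $-\epsilon$, so $F>-\epsilon$ on the neighborhood $\xi+sQ$ of $\xi$. $\square$

**Proof of Lemma 2.** Write $A=A_{g,t}$, and put

$$
f=\exp(t^2-tg),\qquad M_n(\theta)=\prod_{j=1}^n\frac{f(\mathbf W_j)\,h_\theta(\mathbf W_j)}{h_0(\mathbf W_j)} .
$$

By (1) and (4), $M_n$ is jointly measurable in $\theta$ and the data. By (B.1), $\mathbb E M_n(\theta)\le\langle f,h_\theta\rangle^n\le\exp(2n)$. Thus $0<\int M_n\,\mathrm d\pi<\infty$ almost surely, and

$$
\pi_n(A)=\int_A M_n\,\mathrm d\pi\ \Big/\int_{\Theta_B}M_n\,\mathrm d\pi .
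$$

*The numerator tends to zero.* Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, every $\theta\in A$ satisfies

$$
\langle f,h_\theta\rangle\le\exp(t^2)\,(1-3t^2+t^2)\le\exp(-t^2).
$$

Hence $\mathbb E\sum_n\int_AM_n\,\mathrm d\pi\le\sum_n\exp(-nt^2)<\infty$, and so $\int_AM_n\,\mathrm d\pi\to0$ almost surely.

*The denominator tends to infinity.* For $\theta\in K_{t^2}$, $\log M_n(\theta)$ is a sum of independent, identically distributed terms with finite mean $t^2-KL(h_0,h_\theta)>0$. By the strong law of large numbers, $M_n(\theta)\to\infty$ almost surely. By Fubini's theorem, almost surely this holds for $\pi$-almost every $\theta\in K_{t^2}$. Since $\pi(K_{t^2})>0$, Fatou's lemma gives $\int M_n\,\mathrm d\pi\to\infty$ almost surely. $\square$

**Proof of Theorem 1.** Every $K_\epsilon$ is non-empty by hypothesis and open by Lemma 1, so $\pi(K_\epsilon)>0$.

Let $\mathcal C$ be the set of continuous functions $g$ on $\mathbf S_d$ with $|g|\le1$ and $\langle g,h_0\rangle=0$. As $\mathbf S_d$ is compact, $\mathcal C$ has a countable subset $\mathcal G$ that is dense for the uniform norm. By Lemma 2, outside a single null set, $\pi_n(A_{g,t})\to0$ for all $g\in\mathcal G$ and all rational $t\in(0,1]$.

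Let $U$ be a weak neighborhood of $h_0$. The set $\{\theta:h_\theta\notin U\}$ is covered by finitely many sets $\{\theta:\langle g,h_\theta-h_0\rangle\ge\epsilon\}$, with $g$ continuous and $\epsilon>0$. After centering $g$ and rescaling $g$ and $\epsilon$, we may assume that $g\in\mathcal C$. Choose a rational $t\in(0,1]$ with $4t\le\epsilon$, and $g'\in\mathcal G$ with $\|g-g'\|_\infty\le t$. The corresponding set is then contained in $A_{g',t}$. Hence $\pi_n\{\theta:h_\theta\notin U\}\to0$.

The last assertion holds because $KL(h_{\theta_0},h_{\theta_0})=0$. $\square$

*Remark.* Equation (10) of Sabourin and Naveau (2014) writes the range of the eccentricities as $[0,e_{\max}]$. If the value $e_m=0$ is admitted, the recursion (3) remains continuous but some weights may vanish, and Theorem 1 still holds. To prove Lemma 1 at such a point $\theta$, form $u_\xi$ from the components whose weights are positive at $\theta$. For $\theta'$ near $\theta$ we then have $KL(h_0,h_{\theta'})\le-F(\xi(\theta'))$, with equality at $\theta$, and the same argument applies.

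## References

Boldi, M.-O. and Davison, A. C. (2007). A mixture model for multivariate extremes. *Journal of the Royal Statistical Society, Series B*, 69(2):217–229.

Boyd, S. and Vandenberghe, L. (2004). *Convex Optimization*. Cambridge University Press.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, 23(4):493–507.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics*. Springer.

Ramamoorthi, R. V., Sriram, K., and Martin, R. (2015). On posterior concentration in misspecified models. *Bayesian Analysis*, 10(4):759–789.

Sabourin, A. and Naveau, P. (2014). Bayesian Dirichlet mixture model for multivariate extremes: a re-parametrization. *Computational Statistics and Data Analysis*, 71:542–567. Numbering follows the 2013 version, hal-00880879v1.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 4(1):10–26.

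Walker, S. (2004). New approaches to Bayesian consistency. *The Annals of Statistics*, 32(5):2028–2043.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electronic Journal of Statistics*, 2:298–331.
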